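# The Exact Value of Feedback in Peak-Limited Detection of Sparse Signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive resampling lowers the threshold for detecting a sparse signal in Gaussian noise. It both concentrates energy and uses feedback. We separate these effects by allowing each of the $n$ entries at most $A$ times the average energy. For randomly placed positive entries of known amplitude $\mu$ and known density $n^{-\beta}$, with $1/2<\beta<1$ and $\mu^2A$ of order $\log n$, we find the smallest attainable error probabilities up to $o(1)$. They equal those of a single look at $n(1-n^{-q/A})$ entries, each at peak energy, where $q$ is explicit. They are approached by screening for an amplitude up to twice the true one. We also solve the problem for any fixed positive number of feedback steps. For $A=n^{\gamma+o(1)}$ with $\gamma<1-\beta$, feedback does not move the first-order detection boundary. In particular, the thresholds of Haupt, Castro and Nowak can be reached without it.**

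## I. Introduction

A network of sensors must decide whether a weak signal is present at a few unknown sites. Sensing energy can be shifted toward promising sites, but only so far: a sensor has a finite battery, and a specimen tolerates a finite dose.

Suppose that a random fraction $n^{-\beta}$ of the entries of $x\in\mathbb R^n$ equal $\mu$ and the rest vanish. With one unit of energy per entry, we observe

$$Y_i=x_i+Z_i,\qquad Z_i\sim\mathcal N(0,1),\quad i=1,\dots,n. \tag{1}$$

The detection threshold is then $\mu^2=2\rho^*(\beta)\log n$ for a known function $\rho^*$ [2], [3]. Haupt, Castro and Nowak [1] showed that $k$ steps of testing and resampling, with the same total energy, multiply this threshold by $(k+1)/2^k$. With growing $k$ they reached $\mu^2$ of order $(\log\log n)^{1+\delta}$.

A much simpler design does as well. Ignore all but $n/A$ entries, and give each of these energy $A$. This is model (1) in dimension $n/A$ with amplitude $\mu\sqrt A$. If $A=n^{o(1)}$, the smaller dimension does not affect the first-order threshold, so the required $\mu^2$ is divided by $A$. Thus the assertion in [1, Sec. II] that uniform allocation is the best non-adaptive design fails for detection. To measure what feedback contributes, one should compare procedures with the same *peak* energy $A$ and the same total energy.

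We carry out this comparison exactly. When $\mu^2A$ is of order $\log n$, optimal feedback is asymptotically worth

$$n\,(1-n^{-q/A})$$

entries observed at peak energy, against $n/A$ for the design above. The constant $q$ is given in (5). The lower bound covers all adaptive procedures and matches the upper bound in the limiting error probabilities themselves.

The closest earlier results impose no peak limit. Distilled sensing [4] detects signals of constant amplitude. For $s$ nonzero entries, Castro [5] proved that total error $\alpha$ requires $\mu^2\ge(2/s)\log(1/(2\alpha))$. He matched the order, up to a factor $\log\log\log n$, by subsampling before distilling; see also [6]. For $A=n^\gamma$ with $\gamma<1-\beta$, that bound is below the true threshold by a power of $n$. At this threshold a typical nonzero entry cannot be recognized even at peak energy, and the evidence comes from entries that the noise has pushed upward.

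Several ingredients are classical. Our screening rule is Wald's sequential test [7], used for sparse recovery in [8] and for quickest search in [9]. Iterated logarithms as the price of few rounds appear in best-arm selection [10]. The most informative observation level in a sparse mixture is studied in [3], [11]. Our contribution is to show that this level determines the exact value of feedback.

Section II gives the models, and Section III describes the single-look benchmark. The procedure is in Section IV and the results are in Section V. Section VI concludes, and the Appendix contains the proofs.

## II. Signal and Observation Models

Fix $\beta\in(1/2,1)$ and let $\epsilon=n^{-\beta}$. Under the null law $P_0$, $x=0$. Under the alternative $P_1$, the entries are independent, equal to $\mu$ with probability $\epsilon$ and to zero otherwise. As in [1], observations come in looks

$$Y^{(j)}=\phi^{(j)}\cdot x+Z^{(j)},\qquad j=1,\dots,k+1. \tag{2}$$

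The product is entrywise and the noises are independent standard normals. The nonnegative vector $\phi^{(j)}$ may depend on earlier looks and on external randomness. We require, with probability one,

$$\sum_j\|\phi^{(j)}\|_2^2\le n,\qquad \max_i\sum_j\big(\phi_i^{(j)}\big)^2\le A. \tag{3}$$

The second constraint is our addition to the model of [1]. Here $A=A(n)$ is any sequence in $[1,n]$.

Write

$$\nu=\mu\sqrt A=\sqrt{2r\log n}.$$

Throughout, $r=r(n)$ stays in a compact subset of $(0,\infty)$, and procedures may depend on $\beta$, $\mu$ and $A$. Our $r$ is $A$ times the parameter of that name in [1, Thm. 5.1].

Fix $\lambda>0$. The *risk* of a procedure is $\lambda$ times its Type I error plus its Type II error. Varying $\lambda$ traces out the optimal trade-off between the two. Let $R_k^*$ be the infimum of the risk over procedures with $k$ feedback steps, that is, $k+1$ looks. Thus $R_0^*$ is the best non-adaptive risk, and $R_\infty^*=\inf_kR_k^*$ is the best adaptive risk.

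## III. Error Probabilities from a Single Look

An entry observed once at peak energy, with outcome $w$, has likelihood ratio $1+y(w)$, where $y(w)=\epsilon(e^{\nu w-\nu^2/2}-1)$. The optimal risk from $\lfloor m\rfloor$ such observations, ignoring the total budget, is

$$R(m)=\mathbb E\min\Big\{\lambda,\ \prod_{i\le m}\big(1+y(Z_i)\big)\Big\}, \tag{4}$$

with $Z_i$ independent standard normals. This is the classical sparse mixture problem, whose limiting behavior was found by Ingster [2]. Its first-order threshold is as follows [2], [3].

*Theorem 3.1:* Let $\rho^*(\beta)=\beta-1/2$ for $\beta\le3/4$, and $\rho^*(\beta)=(1-\sqrt{1-\beta})^2$ for $\beta>3/4$. For $\lambda=1$ and fixed $r$, $R(n)\to0$ if $r>\rho^*(\beta)$, and $R(n)\to1$ if $r<\rho^*(\beta)$.

The product in (4) is governed by observations near the level $\theta=\kappa\nu$ (Lemma 7.1), where

$$\kappa=\begin{cases}2,& r\le\beta/3,\\ (\beta+r)/(2r),&\beta/3<r\le\beta,\\ 1,& r>\beta.\end{cases}$$

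We put

$$q=\kappa^2r,\qquad Q=\theta^2/2=q\log n. \tag{5}$$

## IV. Screening for an Inflated Amplitude

The refinement in [1] aims to keep the nonzero entries. For detection, we should instead keep the entries whose observation at peak energy would land near $\theta$. In the early looks, these behave as if their amplitude were $\kappa\mu$. Algorithm 1 therefore runs a sequential test of amplitude $\kappa\mu$ against zero, and then brings the survivors to peak energy.

**Algorithm 1: Screening and Completion.**

**Input:** A tolerance $\delta\in(0,1/2)$.

**Initialize:** Let $d=Q/A$, and let $a$ be the point of $[\delta,1/\delta]$ nearest to $d$. Put
$$\eta=\delta^4/4,\qquad k=\lceil12(\log Q)/\eta\rceil,\qquad n'=\lfloor(1-\delta)n\min\{1,d/a\}\rfloor.$$
Activate entries $1,\dots,n'$, with scores $\ell_i=0$.

**Screening:** Repeat $k$ times:

1. Observe each active entry with energy $A\eta/(2Q)$.
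2. Add $\sqrt\eta\,Y_i^{(j)}-\eta/2$ to its score $\ell_i$.
3. Drop the entries with $\ell_i\le-a$.

**Completion:** In one more look, bring each survivor to total energy $A$. Its record is $A^{-1/2}\sum_j\phi_i^{(j)}Y_i^{(j)}$. The record of every other screened entry is "dropped."

**Output:** Declare a signal if the likelihood ratio of the records exceeds $\lambda$. If any look would exceed the total budget, stop before it and declare a signal.

For fixed $\delta$ and large $n$, the algorithm satisfies (3) and takes $O(\log\log n)$ looks. When $r\le\beta/3$, the score of a nonzero entry is a random walk with no drift. The algorithm then drops all but a vanishing fraction of the nonzero entries it examines.

## V. Main Results

Our first result determines the optimal risk with unrestricted feedback.

*Theorem 5.1:* In the setting of Section II,

$$R_\infty^*=R(m_\infty)+o(1),\qquad m_\infty=n\big(1-n^{-q/A}\big).$$

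The limit superior of the excess risk of Algorithm 1 tends to zero as $\delta\to0$.

If $A=o(\log n)$, then $m_\infty\sim n$. Energy $n$ with feedback is then as good as energy $An$ spread over all entries. If $A/\log n\to\infty$, then $m_\infty\sim(q\log n)\,n/A$.

The second result treats a fixed number of looks. Let $\log^{(k)}$ be the $k$-fold iterated logarithm, with $\log^{(0)}Q=Q$.

*Theorem 5.2:* In the setting of Section II, fix $k\ge0$. If $k=0$, assume also that $r\le\beta$. Then

$$R_k^*=R(m_k)+o(1),\qquad m_k=n\min\Big\{1,\ \frac{Q}{A\log^{(k)}Q}\Big\}.$$

For $r\le\beta$ and $A/\log n\to\infty$, the gains in effective sample size over the best non-adaptive design are asymptotically as follows.

| Looks | 1 | 2 | 3 | unrestricted |
|---|---|---|---|---|
| Gain | $1$ | $\dfrac{q\log n}{\log\log n}$ | $\dfrac{q\log n}{\log\log\log n}$ | $q\log n$ |

*Corollary 5.3:* Let $\lambda=1$.

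(i) Suppose $A=n^{\gamma+o(1)}$ with $0\le\gamma<1-\beta$, and let $r$ be fixed. Put $\rho=(1-\gamma)\rho^*(\beta/(1-\gamma))$. If $r>\rho$, then $R_0^*\to0$. If $r<\rho$, then $R_\infty^*\to1$.

(ii) If $\limsup r<\beta/3$, then for each $k\in\{0,1,\dots,\infty\}$,
$$R_k^*=2\Phi\big(-\tfrac12\sqrt{m_k}\;n^{r-\beta}\big)+o(1),$$
where $\Phi$ is the standard normal distribution function.

Part (i) shows how far [1, Thm. 5.1] can be improved at its own peak energy. That procedure roughly halves the active set at each step, so its peak energy is asymptotically $(2^{k+1}-1)/(k+1)$. At this peak, its threshold for $\mu^2$ can be divided by $2-2^{-k}$ and by no larger constant. A single look achieves the improvement.

Part (ii) shows the second-order effect of feedback. Let $A=n^\gamma$ with $\gamma>0$ and $\beta<3(1-\gamma)/4$. Without feedback, the transition occurs at
$$\mu^2A=(2\beta-1+\gamma)\log n+O(1).$$
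Unrestricted feedback lowers it by $\log\log n+O(1)$.

Finally, [1, Sec. VI] suggests handling signals of both signs by dividing the budget between two one-sided searches. Define the *signed model* by letting each entry equal $\mu$ with probability $\epsilon$ and $-\mu$ with probability $\epsilon$ under $P_1$. The function $R$ still denotes (4).

*Theorem 5.4:* In the signed model, under the other assumptions of Section II, suppose $A/\log n\to\infty$. Then the optimal adaptive risk is still $R(m_\infty)+o(1)$. It is approached by searching for one sign only, or by dividing the budget equally between the signs. By contrast, the risk of a single look at $\lfloor n/A\rfloor$ entries improves from $R(n/A)$ to $R(2n/A)+o(1)$.

## VI. Discussion and Conclusions

Under the conditions of Corollary 5.3(i), the first-order detection boundary is set by how far energy may be concentrated. Feedback adds a factor of at most $q\log n$ in effective sample size. These conclusions concern detection only, since subsampling cannot recover most of a support.

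Our procedures use $\beta$ and $\mu$, whereas Higher Criticism [3] does not. The lower bounds also apply to procedures that lack this knowledge, but we have not determined their exact risk. The results are asymptotic, and those involving iterated logarithms should be expected to converge slowly.

## VII. Appendix

Let $W_1,\dots,W_n$ be Brownian motions on $[0,1]$, independent given $x$, with drifts $\sqrt A\,x_i$. Spending energy $\phi^2$ on entry $i$ amounts to reading $W_i$ for a further time $\phi^2/A$ and standardizing the increment. Zero-energy observations are external randomness. By (3), each path is read for time at most $1$, and the total time is at most $N=n/A$. Put $D=QN$, so that $d=D/n$ and $m_\infty=n(1-e^{-d})$.

Let $\sigma=0$ in the positive model and $\sigma=1$ in the signed model. For a path with value $z$ at time $t$, define

$$L_c(z,t)=e^{cz-c^2t/2},\qquad \Lambda=1+\epsilon(L_\nu-1)+\sigma\epsilon(L_{-\nu}-1),\qquad \omega=L_\theta+\sigma L_{-\theta}.$$

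Suppose the paths are read adaptively up to times $T_i$. By optional stopping, the likelihood ratio for given drifts $c_i$ is $\prod_iL_{c_i}(W_i(T_i),T_i)$. Averaging over the independent drifts gives $V=\prod_i\Lambda(W_i(T_i),T_i)$. The best test has risk $\mathbb E\min\{\lambda,V\}$. Expectations and probabilities are under $P_0$ unless stated otherwise.

Let $J(v)=\min\{|v|,v^2\}$ and $H=\mathbb EJ(y(Z))$ for a standard normal $Z$. Note that $H\le2\epsilon$. For real $u$ and $v\ge-1/2$, put

$$g_u(v)=(1+v)^{\mathrm iu}-1-\mathrm iuv,\qquad\psi(u)=\mathbb Eg_u(y(Z)).$$

Differentiation gives, with $C_u=4|u|(1+|u|)$,

$$|g_u'(v)|\le C_u\min\{1,|v|\},\qquad|g_u(v)|\le C_uJ(v). \tag{6}$$

Since $\mathbb Ey(Z)=0$, the function $1+\psi$ is the characteristic function of $\log(1+y(Z))$. Hence $\operatorname{Re}\psi\le0$. Also $|\psi(u)|\le C_uH$.

We need five lemmas. The first locates the information in one observation.

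*Lemma 7.1:* Let $\xi(r)$ equal $2\beta-2r$, $(\beta+r)^2/(4r)$ and $\beta$ on the three ranges defining $\kappa$. Then $H=n^{-\xi(r)+o(1)}$, and $\epsilon^2\le n^{-c}H$ for some $c>0$ and all large $n$. For every fixed $K\ge0$,

$$\mathbb E\big[J(y(Z))\,\theta^{K|Z|/\theta};\ |Z-\theta|>\sqrt\theta\,\big]=o(H). \tag{7}$$

*Proof:* Let $f(w)=J(\epsilon L_\nu(w,1))\Phi'(w)$. The derivative of $\log f$ is $2\nu-w$ to the left of $\nu(\beta+r)/(2r)$, and $\nu-w$ to the right. So $f$ is maximal at $\theta$, and
$$f(w)\le f(\theta)e^{-(w-\theta)^2/2}.$$
Substitution gives $\sqrt{2\pi}f(\theta)=n^{-\xi(r)}$.

We always have $J(y)\le J(\epsilon L_\nu)+\epsilon^2$, so $H\le n^{-\xi(r)}+\epsilon^2$. On $[\theta,\theta+1/\nu]$ we have $L_\nu\ge2$, hence $J(y)\ge J(\epsilon L_\nu)/4$, and also $|(\log f)'|\le2\nu$. Thus $H\ge f(\theta)/(4e^2\nu)$. Since $2\beta-\xi(r)$ is bounded away from zero, the first two claims follow.

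For large $n$, the left side of (7) is at most
$$\theta^Kf(\theta)\int_{|v|>\sqrt\theta}e^{-v^2/2+|v|}\,dv+\epsilon^2\,\mathbb Ee^{|Z|}=o(H).\qquad\blacksquare$$

*Lemma 7.2:* For $0\le m\le m'$,

$$0\le R(m)-R(m')\le2\sqrt{(m'-m+1)H},\qquad R(m)\le\sqrt\lambda\,e^{-\lfloor m\rfloor H/12}. \tag{8}$$

Suppose $mH=O(1)$ and positive random variables $V=V_n$ satisfy $\mathbb EV^{\mathrm iu}=e^{m\psi(u)}+o(1)$ for every $u$. Then $\mathbb E\min\{\lambda,V\}=R(m)+o(1)$.

*Proof:* Multiply a likelihood ratio by an independent product $V'=\prod_j(1+X_j)$ of independent positive mean-one factors. By Jensen's inequality the risk does not increase. By Cauchy–Schwarz and subadditivity of squared Hellinger distance, it falls by at most

$$\mathbb E|V'-1|\le2\Big(\sum_j\mathbb E\big(\sqrt{1+X_j}-1\big)^2\Big)^{1/2}. \tag{9}$$

Now $J(v)/6\le(\sqrt{1+v}-1)^2\le J(v)$ and $\min\{\lambda,V\}\le\sqrt{\lambda V}$. These give (8).

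The logarithm of the product in (4) has characteristic function $(1+\psi)^{\lfloor m\rfloor}=e^{m\psi}+o(1)$. This is within $C_umH$ of $1$, so these laws are tight. Along any subsequence on which they converge, $\log V$ has the same limit by Lévy's continuity theorem. The last claim follows because $s\mapsto\min\{\lambda,e^s\}$ is bounded and continuous. ∎

The next lemma says that the rest of a briefly read path is worth $\omega$ fresh observations.

*Lemma 7.3:* Fix $K>0$ and $u$. Let $W\sim\mathcal N(z,1-t)$ and $1+X=\Lambda(W,1)/\Lambda(z,t)$. Uniformly over

$$0\le\theta^2t\le K\log\theta,\qquad\theta|z|\le K\log\theta, \tag{10}$$

we have, with $\omega=\omega(z,t)$,
$$\mathbb E(1+X)^{\mathrm iu}=e^{\omega\psi(u)}+(1+\omega)\,o(H).$$

*Proof:* Since $\mathbb EX=0$, the left side is $1+\mathbb Eg_u(X)$. Put $y_\pm=y(\pm W)$, $\bar y=y_++\sigma y_-$ and $\epsilon'=\epsilon\theta^K$.

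Because $\nu\le\theta$, we have $L_{\pm\nu}(z,t)\le\theta^K$. Hence $\mathbb E|y_\pm|\le2\epsilon'$ and $|X-\bar y|\le C\epsilon'(1+|\bar y|)$. At least one of $y_\pm$ has modulus at most $\epsilon$. By (6),

$$|g_u(X)-g_u(y_+)-\sigma g_u(y_-)|\le C\epsilon'(\epsilon'+|y_+|+|y_-|). \tag{11}$$

The right side has mean $O(\epsilon'^2)=o(H)$.

The density of $W$ relative to the standard normal law is
$$(1-t)^{-1/2}\exp\Big(\frac{2wz-z^2-tw^2}{2(1-t)}\Big).$$
Under (10) it is at most $2\theta^{2K|w|/\theta}$. It equals $(1+o(1))L_{\pm\theta}(z,t)$ uniformly on $|w\mp\theta|\le\sqrt\theta$. So (6) and (7) give
$$\mathbb Eg_u(y_\pm)=L_{\pm\theta}(z,t)\psi(u)+\big(1+L_{\pm\theta}(z,t)\big)o(H).$$
Finally $\omega H\to0$ uniformly, so $1+\omega\psi=e^{\omega\psi}+\omega\,o(H)$. ∎

For the lower bounds we give the test extra data. Serve the requests in each look one path at a time. A *disclosure rule* may hand over the entire remainder of a path, before or while it is read, based on the data so far and the current request. The sensing procedure runs unchanged, with later requests for that path answered from the disclosed data. A disclosure made at value $z$ and time $t$ has *weight* $\omega(z,t)$.

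Let $\tau_i$ be the length of $W_i$ read without disclosure. Then $\sum_i\tau_i\le N$. Each $\tau_i$ is a stopping time for $W_i$ once the other paths and the external randomness are included in the initial $\sigma$-field.

*Lemma 7.4:* Let $m\ge N/2$ and $mH=O(1)$. Suppose a sequence of procedures has disclosure rules such that, for a constant $K$ and some $\bar t\to0$:

(a) every $\tau_i\le\bar t$, and every disclosure satisfies (10);

(b) with $P_0$-probability tending to one, there are at most $Km$ disclosures, of total weight at most $m$.

Then the risk is at least $R(m)-o(1)$.

*Proof:* The enlarged data have likelihood ratio $U\prod_j(1+X_j)$. Here $U=\prod_i\Lambda_i$ with $\Lambda_i=\Lambda(W_i(\tau_i),\tau_i)$, and $1+X_j$ is the factor added by the $j$th disclosure. By the strong Markov property, the law of $X_j$ given the past is as in Lemma 7.3.

We first show that $U\to1$ in probability. Let $L(t)=L_{\pm\nu}(W_i(t),t)$, and let $\zeta$ be the time at which $L$ first reaches $2$. Itô's isometry gives
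$$P_0(\zeta\le\tau_i)\le\mathbb E\big(L(\tau_i\wedge\zeta)-1\big)^2\le4\nu^2\,\mathbb E\tau_i.$$
Restarting at $\zeta$ yields $\mathbb E(L(\tau_i)-1)^2\le4\nu^2(1+4e^{\nu^2\bar t})\mathbb E\tau_i$. By Lemma 7.1 and $NH=O(1)$,
$$\sum_i\mathbb E(\Lambda_i-1)^2\le\epsilon^2Nn^{o(1)}\to0.$$
Paths are read one at a time, so the martingales $\Lambda_i-1$ are orthogonal, and their sum tends to zero in mean square. Since $|\log v-(v-1)|\le(v-1)^2$ for $v\ge1/2$, we get $U\to1$.

Let $S_j$ be the total weight of the first $j$ disclosures. Let $M$ be the largest $j\le Km$ for which the $j$th disclosure occurs and $S_j\le m$, with $M=0$ if there is none. The event $\{j\le M\}$ is determined before $X_j$ is seen. By (b), $M$ counts all disclosures with probability tending to one. Define
$$F_j=e^{(m-S_{j\wedge M})\psi(u)}\prod_{l\le j\wedge M}(1+X_l)^{\mathrm iu}.$$
Both factors have modulus at most one. Conditioning before each disclosure and summing the errors in Lemma 7.3 gives
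$$|\mathbb EF_M-e^{m\psi(u)}|\le o(H)\,\mathbb E(M+S_M)=o(1).$$

Form $\widetilde V$ by multiplying $\prod_{j\le M}(1+X_j)$ by $\lfloor m-S_M\rfloor$ fresh independent copies of $1+y(Z)$. Then $\mathbb E\widetilde V^{\mathrm iu}=\mathbb EF_M+o(1)$. By Jensen's inequality, (b) and $U\to1$, the risk is at least $\mathbb E\min\{\lambda,\widetilde V\}-o(1)$. Lemma 7.2 completes the proof. ∎

The last lemma supplies the upper bounds.

*Lemma 7.5:* Suppose $N\to\infty$. Screen $n'\le n$ paths separately by a common rule that reads at most time $t_0$, where $\theta t_0\to0$. Then apply the completion and output steps of Algorithm 1, using the likelihood ratio of the model at hand. Assume that:

(a) the survival probability tends to zero under drifts $0$ and $-\theta$;

(b) the survival probability $p$ under drift $\theta$ is bounded away from zero;

(c) without the budget stop, the mean total time under $P_0$ is at most $(1-c)N$ for a constant $c>0$.

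Then the risk is at most $R(n'p)+o(1)$.

*Proof:* Without the budget stop, the total time is a sum of independent variables in $[0,1]$, so its variance under $P_0$ is at most $N$. By Chebyshev's inequality, the stop adds $o(1)$ to the Type I error. It cannot increase the Type II error, so we may ignore it.

Let $\pi(w)$ be the survival probability given $W(1)=w$. It does not depend on the drift. Given $W(1)=w$, the value $W(t_0)$ has law $\mathcal N(wt_0,t_0(1-t_0))$. Uniformly on $|w\mp\theta|\le\sqrt\theta$, this is within $o(1)$ of $\mathcal N(\pm\theta t_0,t_0)$ in total variation. Given $W(t_0)$, the earlier path is the same Brownian bridge in both cases. Hence $\pi=p+o(1)$ on the window around $\theta$, and $\pi=o(1)$ on the window around $-\theta$.

The likelihood ratio $1+X$ of one record is $\Lambda(W(1),1)$ for a survivor. For a dropped entry it is $1+O(\epsilon)$, by (a). Using (11) at $z=t=0$, followed by (6) and (7),
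$$\mathbb Eg_u(X)=\mathbb E\big[\pi(Z)\{g_u(y(Z))+\sigma g_u(y(-Z))\}\big]+o(H)=p\psi(u)+o(H).$$
If $n'H=O(1)$, Lemma 7.2 applies. If $n'H\to\infty$, the risk is no larger than that obtained from $\lfloor C/H\rfloor$ of the records. By (8), this is arbitrarily small for large $C$. Passing to subsequences covers all cases. ∎

In the proofs below, we pass to subsequences on which $r$ converges, $d$ has a limit in $[0,\infty]$, and $m_kH\to h\in[0,\infty]$ for the relevant $k$. By (8), lower bounds are trivial when $h=\infty$, and upper bounds are trivial when $h=0$. Also by (8), it suffices to prove each bound with $m_k$ multiplied by a constant arbitrarily close to one. If $h>0$, then $N\to\infty$, because $m_k\le QN$ and $H\le2\epsilon$.

### A. Proof of Theorem 5.1

*Lower bound.* Revealing every path shows that $R_\infty^*\ge R(n)$, which settles the case $d\to\infty$. So let $d$ be bounded. Then $D\asymp m_\infty$ and $D\ge Q\to\infty$.

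Put $\ell_i^\pm(t)=\pm\theta W_i(t)-Qt$ and fix a large $b$. Disclose a path as soon as $\ell_i^+$ or $\ell_i^-$ reaches $b$, or $Qt$ reaches $e^{2b}$. Let $M^+$, $M^-$ and $M^0$ count these three kinds of disclosure. Condition (a) of Lemma 7.4 holds, and the budget gives $M^0\le De^{-2b}$.

Let $G(v)=(e^v-1-v)\mathbf 1\{v>0\}$. Its derivative is locally Lipschitz, and $G''-G'=\mathbf 1\{v>0\}$ almost everywhere. By Itô's formula, for $c\ge0$,

$$\sum_iG\big(\ell_i^\pm(\tau_i)+c\big)=nG(c)+Q\sum_i\int_0^{\tau_i}\mathbf 1\{\ell_i^\pm(t)+c>0\}\,dt+\mathcal M. \tag{12}$$

The martingale term has mean zero. By orthogonality, its variance is at most $2De^{2(b+c)}$.

Take $c=d$. The right side of (12) is at most
$$nG(d)+D+O_P(\sqrt D)=e^dm_\infty+O_P(\sqrt D).$$
The left side is at least $M^\pm G(b+d)\ge M^\pm e^dG(b)$. Therefore

$$M^\pm\,G(b)\le m_\infty+O_P(\sqrt D). \tag{13}$$

With probability tending to one, the number of disclosures is thus $O(m_\infty)$. Since $\ell_i^++\ell_i^-\le0$, their total weight is at most
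$$e^bM^++M^-+e^bM^0\le\frac{e^b+1}{G(b)}\,m_\infty+De^{-b}+o_P(m_\infty).$$
Given $\delta>0$, for large $b$ this is below $(1+\delta)m_\infty$ with probability tending to one. Lemma 7.4 gives the lower bound.

*Upper bound.* We verify Lemma 7.5 for Algorithm 1. Each screening step takes time $\eta/(2Q)$, so $t_0=O((\log Q)/Q)$ and $\theta t_0\to0$. The score is $\ell_i^+$ sampled at these steps.

Under drift $\theta$, the process $e^{-\ell_i^+}$ is a mean-one martingale, so $p\ge1-e^{-a}$. Under drift zero, Markov's inequality for $e^{\ell_i^+/2}$ bounds the survival probability by
$$e^{a/2-k\eta/8}=O(Q^{-3/2}).$$
Under drift $-\theta$ it is no larger.

Under $P_0$, each step decreases the score by $B\sim\mathcal N(\eta/2,\eta)$. The normal law has decreasing mean residual life, so the mean overshoot below $-a$ is at most $\mathbb E[B\mid B>0]\le2\sqrt\eta\le\delta a$. By Wald's identity, the mean screening time is at most $(1+\delta)a/Q$. Completion adds $O(Q^{-3/2})$ in the mean. Since $n'\le(1-\delta)NQ/a$, the mean total time is at most $(1-\delta^2+o(1))N$.

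Finally,
$$\min\{1,d/a\}(1-e^{-a})\ge(1-\delta)(1-e^{-d}).$$
For $d<\delta$ this follows from $1-e^{-\delta}\ge\delta(1-\delta)$. For $d>1/\delta$ it follows from $e^{-1/\delta}\le\delta$. In between, $a=d$. Thus $n'p\ge(1-\delta)^2m_\infty-1$.

By Lemma 7.5 and (8), the limiting excess risk is at most $\min\{2\sqrt{2\delta h},\sqrt\lambda e^{-h/48}\}$. This tends to zero with $\delta$, uniformly in $h$. ∎

### B. Proof of Theorem 5.2

*The case $k=0$.* Observing $\lfloor N\rfloor$ entries at peak energy attains $R(N)$. For the converse, condition on the design. It reads path $i$ for a time $t_i\le1$, with $\sum_it_i\le N$. Put
$$\Delta(t)=\mathbb E\big(\sqrt{\Lambda(W(t),t)}-1\big)^2,$$
which is nondecreasing in $t$, and fix a small $\delta>0$.

For $t\le\delta$, Lemma 7.1 gives
$$\Delta(t)\le\epsilon^2(e^{\nu^2t}-1)\le t\nu^2\epsilon^2n^{2r\delta}=t\,o(H).$$
For $\delta<t\le1-\delta$, the same lemma gives $\Delta(t)\le n^{-\xi((1-\delta)r)+o(1)}$. This is again $t\,o(H)$, because $\xi$ is strictly decreasing on $(0,\beta]$.

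By (9), deleting all paths with $t_i\le1-\delta$ changes the risk by $o(1)$. At most $N/(1-\delta)$ paths remain. Revealing them fully gives the lower bound $R(N/(1-\delta))-o(1)$.

*Upper bound for $k\ge1$.* Let $Q_j=\log^{(k+1-j)}Q$. Then $Q_{j+1}=e^{Q_j}$, $Q_{k+1}=Q$ and $m_k=\min\{n,D/Q_1\}$. Fix $\delta\in(0,1/2)$ and screen $\lfloor(1-\delta)m_k\rfloor$ paths. In look $j\le k$, read each active path for time $(1+\delta)Q_j/Q$. Keep it if $\ell^+$ rises by at least $(1+\delta/2)Q_j$.

Under drift $\theta$, the rise has mean $(1+\delta)Q_j$ and variance twice that, so $p\to1$. Under drift $0$ or $-\theta$, the path is kept with probability at most $Q_{j+1}^{-1-\delta/2}$. The next look takes time at most $2Q_{j+1}/Q$. Hence the mean null time per path is $((1+\delta)Q_1+o(1))/Q$, and Lemma 7.5 applies.

*Lower bound for $k\ge1$.* If $m_k=n$, reveal every path. Otherwise $m_k=D/Q_1$. For $j\le k$ put
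$$c_j=(1-\delta)Q_j,\qquad b_j=(1-\delta/2)Q_j,$$
and put $c_{k+1}=Q^{1-\delta/4}$. Disclose a path in either of two situations:

1. Before look $j\le k+1$, if the request would bring its total time to at least $c_j/Q$.
2. During look $j\le k$, when $\ell^+$ or $\ell^-$ reaches $b_j$.

Every $\tau_i$ is at most $Q^{-\delta/4}$. At every disclosure, $Qt$ and $\max\ell^\pm$ are at most $\log Q$. So condition (a) of Lemma 7.4 holds.

By the budget, at most $D/c_j$ disclosures of the first kind precede look $j$. For $j=1$ each has weight one, for a total of at most $m_k/(1-\delta)$. For $j\ge2$ each has weight at most $e^{b_{j-1}}=Q_j^{1-\delta/2}$. Their number and total weight are therefore at most $DQ_j^{-\delta/4}=o(m_k)$ for large $n$.

For a disclosure of the second kind, one of $\ell_i^\pm$ must reach $1$ by time $\tau_i$. Itô's formula for $G$, stopped at level $1$, bounds this probability by $Q\,\mathbb E\tau_i/G(1)$ for each sign. That process must then rise by $b_j-1$ within time $c_j/Q$. Take $s=1+\delta/4$. Doob's inequality for the submartingale $e^{s\ell^\pm}$ bounds the conditional probability of this rise by
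$$\exp\{-s(b_j-1)+s(s-1)c_j\}\le e^{s}e^{-b_j}e^{-\delta^2Q_j/16}.$$
Each such disclosure has weight at most $e^{b_j}$. Their expected number and expected total weight are thus $O(De^{-\delta^2Q_j/16})=o(m_k)$.

By Markov's inequality, Lemma 7.4 applies with $m=(1+2\delta)m_k$. ∎

### C. Proof of Corollary 5.3

(i) Both $NH$ and $m_\infty H$ equal $n^{1-\gamma-\xi(r)+o(1)}$. The function $\xi$ decreases strictly from $2\beta$ to $\beta$ on $(0,\beta]$ and is constant afterward. Substitution shows that $\xi(\rho)=1-\gamma$. Now use $R_0^*\le R(N)$, Theorem 5.1 and (8).

(ii) Here $\theta=2\nu$. On $|w-\theta|\le\sqrt\theta$ we have $y(w)\sim\epsilon L_\nu(w,1)=n^{3r-\beta+o(1)}\to0$ uniformly. By (7) and Taylor expansion,
$$H\sim\epsilon^2e^{\nu^2}=n^{2r-2\beta},\qquad\psi(u)=-\tfrac12(u^2+\mathrm iu)H+o(H).$$
If $m_kH\to h<\infty$, the logarithm of the product in (4) converges in law to $\mathcal N(-h/2,h)$. Hence $R(m_k)\to2\Phi(-\sqrt h/2)$. If $h=\infty$, both sides of the claim tend to zero. ∎

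### D. Proof of Theorem 5.4

Now $\sigma=1$ and $d\to0$, so $m_\infty\sim D$. Use the disclosure rule of Part A, and add the two versions of (12) with $c=0$. Since $\ell_i^+(t)+\ell_i^-(t)=-2Qt$, at most one of the two indicators is nonzero at any time. Therefore (13) improves to
$$(M^++M^-)\,G(b)\le D+O_P(\sqrt D).$$
The total weight is at most $(e^b+1)(M^++M^-)+2e^bM^0$. For large $b$, this is below $(1+\delta)m_\infty$ with probability tending to one. Lemma 7.4 gives the lower bound.

Part A verified the hypotheses of Lemma 7.5 for Algorithm 1, and that lemma covers the signed model. This gives the upper bound for a one-sided search. By symmetry, reversing the screening direction on half of the $n'$ entries changes neither the null law of the likelihood ratio nor that of the energy used. So dividing the budget does equally well.

Finally, consider a single look. Lemma 7.3 at $z=t=0$ has $\omega=2$. If $NH=O(1)$, Lemma 7.2 gives risk $R(2N)+o(1)$. If $NH\to\infty$, both this risk and $R(2N)$ tend to zero, as at the end of the proof of Lemma 7.5. ∎

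## References

[1] J. Haupt, R. Castro, and R. Nowak, "Adaptive discovery of sparse signals in noise," in *Proc. Asilomar Conf. Signals, Systems and Computers*, 2008.

[2] Yu. I. Ingster, "Some problems of hypothesis testing leading to infinitely divisible distributions," *Math. Methods Statist.*, vol. 6, pp. 47–69, 1997.

[3] D. Donoho and J. Jin, "Higher criticism for detecting sparse heterogeneous mixtures," *Ann. Statist.*, vol. 32, no. 3, pp. 962–994, 2004.

[4] J. Haupt, R. Castro, and R. Nowak, "Distilled sensing: Adaptive sampling for sparse detection and estimation," *IEEE Trans. Inform. Theory*, vol. 57, pp. 6222–6235, 2011.

[5] R. M. Castro, "Adaptive sensing performance lower bounds for sparse signal detection and support estimation," *Bernoulli*, vol. 20, no. 4, pp. 2217–2246, 2014.

[6] R. M. Castro and E. Tánczos, "Are there needles in a moving haystack? Adaptive sensing for detection of dynamically evolving signals," arXiv:1702.07899, 2017.

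[7] A. Wald, *Sequential Analysis*, Wiley, New York, 1947.

[8] M. Malloy and R. Nowak, "Sequential testing for sparse recovery," *IEEE Trans. Inform. Theory*, vol. 60, no. 12, 2014.

[9] L. Lai, H. V. Poor, Y. Xin, and G. Georgiadis, "Quickest search over multiple sequences," *IEEE Trans. Inform. Theory*, vol. 57, no. 8, 2011.

[10] A. Agarwal, S. Agarwal, S. Assadi, and S. Khanna, "Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons," in *Proc. Conf. Learning Theory*, 2017.

[11] T. T. Cai and Y. Wu, "Optimal detection for sparse mixtures," arXiv:1211.2265, 2012.
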